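\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Abelian Quotients and the Low-Noise Sum Capacity of Two-Way Relay Channels with Latin-Square Uplinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete memoryless two-way relay channel without feedback whose uplink outputs, with probability at least $1-\epsilon$, the entry of a $q\times q$ Latin square selected by the two inputs. Both downlinks have capacity $C$, attained by a common input distribution. For every Latin square, with symmetric errors and erasures and $C\ge\log q-\epsilon^{0.9}$, we determine the sum capacity to within $O(\epsilon^{1.07})$ as $\epsilon\to0$. To this accuracy, it is optimal for the relay to decode the largest abelian quotient of the square and compress the rest. The converse covers all codes and relay operations. For arbitrary uplink noise, the same formula is accurate to $O(\epsilon)$ if that quotient is trivial or is the additive group of a finite field. We also prove an exact result for erasure noise of any probability in $(0,1)$ with a downlink of matching capacity: the cut-set bound is attained if and only if the square is, up to relabelling, the table of an abelian group.
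\end{abstract}

\section{Introduction}

This paper asks how much uplink noise the relay of a two-way relay channel (TWRC) can remove when the uplink is not an adder.

Start with a noiseless example. Let the relay receive $X_1*X_2$, where $*$ is an operation on $q$ symbols that is bijective in each argument. Its table is a \emph{Latin square}. If the relay repeats what it hears, each user can solve for the other's input, so both attain the rate $\log q$. No other uplink with $q$-ary inputs and output supports these rates. Without noise, all Latin squares are equally good. Indeed, the capacity is known for every deterministic uplink~\cite{OJ}.

Now add noise. If $*$ is addition in a finite field, the users can share a linear code, an idea going back to~\cite{KM,NG}. The relay decodes the sum of the codewords, and for additive noise this \emph{functional-decode-forward} (FDF) strategy attains the cut-set bound~\cite{OJK}. Ong, Kellett and Johnson~\cite{OKJ} asked what the relay should decode on a general uplink. They showed that a finite-field sum can be decoded at rate $I(X_1\oplus X_2;Y_3)$, and noted that other functions are admissible. Nested linear codes later improved this rate~\cite{PP,Lim}.

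Is the abelian structure in these schemes necessary, or only convenient? The closest converses we know fix the code ensemble~\cite{SLK}, fix the function to be decoded~\cite{KHN,KND}, require a group code~\cite{Forney}, or hide the codebook from the relay~\cite{SSSK}. They leave open whether unstructured codes and a well-chosen function could do for any Latin square what linear codes do for addition.

We show that they cannot. Every Latin square has a largest abelian quotient, of some order $a$ dividing $q$. Suppose that the uplink has symmetric noise of small probability $\epsilon$. Suppose also that the downlink capacity $C$ is the bottleneck of the cut-set bound and is within $O(\epsilon\log\frac1\epsilon)$ of $\log q$. Then half the sum capacity is
\begin{equation}
C-\Big(1-\frac aq\Big)\,\epsilon\log\frac1\epsilon+O\Big(\epsilon\log\log\frac1\epsilon\Big).\label{eq:intro}
\end{equation}
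If $a=1$ and all three links have the same symmetric errors, no strategy improves on symbol-by-symbol repetition at order $\epsilon\log\frac1\epsilon$.

Theorems~\ref{th:ach}--\ref{th:gap} give a finer single-letter formula and also treat asymmetric and input-dependent noise. Theorem~\ref{th:iff} concerns erasures of any probability with a matching downlink, and characterizes abelian groups by tightness of the cut-set bound. Theorem~\ref{th:fdf} bounds FDF over all choices of function, and shows that on certain large groups it loses a fixed fraction of the capacity.

The main new step is Lemma~\ref{lem:entropy}. It says that the product of two high-rate codes has almost no power to correct errors that leave the abelian quotient unchanged.

\section{Channel Model}

We use the model of~\cite{OKJ}. The uplink $p^*(y_3|x_1,x_2)$ and the downlink $p^*(y_1,y_2|x_3)$ are memoryless and have finite alphabets. User $j$ sends a codeword $\bs X_j$ determined by its message $W_j$ alone. The messages are independent and uniform. The relay acts causally on $\bs Y_3$, and user $j$ decodes from $(\bs Y_j,W_j)$. Bold letters denote blocks of length $n$, and logarithms are natural. The sum capacity $C_\Sigma$ is the supremum of $R_1+R_2$ under vanishing average error probability.

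Throughout, both marginal downlinks have capacity $C$, attained by a common input distribution. We fix a Latin square $*$ on a set $\mathcal X\subseteq\mathcal Y_3$ of size $q\ge2$, take $\mathcal X_1=\mathcal X_2=\mathcal X$, and write $U=X_1*X_2$ and $Y=Y_3$.

\begin{definition}
The uplink is \emph{$\epsilon$-noisy} if $p^*(x_1*x_2|x_1,x_2)\ge1-\epsilon$ for all inputs. The noise is \emph{symmetric} if $U$ is replaced by an erasure symbol with probability $\epsilon_1$ and by an independent uniform element of $\mathcal X$ with probability $\epsilon_2$, where $\epsilon_1+\epsilon_2=\epsilon$.
\end{definition}

Unless stated otherwise, implied constants and the meaning of ``small $\epsilon$'' depend only on the square and on $|\mathcal Y_3|$. They never depend on $n$.

We may assume that the encoders are injective. The success probabilities of messages sharing a codeword sum to at most one. Keeping one message per codeword therefore removes a vanishing fraction of the messages.

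\section{Latin Squares and Abelian Quotients}

An \emph{abelian quotient} of $*$ is an abelian group $\mathcal A$ with surjections $\alpha,\alpha_1,\alpha_2:\mathcal X\to\mathcal A$ such that
\[
\alpha(x_1*x_2)=\alpha_1(x_1)+\alpha_2(x_2).
\]
Since $*$ is bijective in each argument, all fibres of these maps have the same size.

Relabel the first input so that $x*e=x$ for some fixed $e$ and all $x$. Let $G$ be the group generated by the permutations $\pi_b(x)=x*b$, and let $G'$ be its commutator subgroup.

\begin{lemma}\label{lem:quot}
There is an abelian quotient in which the fibres of $\alpha$ are the orbits of $G'$. For any other abelian quotient $(\beta,\beta_1,\beta_2)$, the map $\beta$ is a function of $\alpha$.
\end{lemma}
\begin{IEEEproof}
The abelian group $G/G'$ acts transitively on the orbits, so they have a common stabilizer. The quotient $\mathcal A$ by this stabilizer acts simply transitively, and we identify it with the set of orbits. Let $\alpha=\alpha_1$ send a symbol to its orbit, and let $\alpha_2(b)$ be the image of $\pi_b$. This map is onto because $b\mapsto x*b$ is onto.

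For any other quotient, $\beta(\pi_bx)=\beta(x)+\beta_2(b)-\beta_2(e)$. Translations commute, so $G'$ preserves $\beta$.
\end{IEEEproof}

From now on $\mathcal A$ is this largest quotient, $a=|\mathcal A|$, $k=q/a$ and $A=\alpha(U)$. We have $a=q$ exactly when the square is an abelian group table after relabelling rows, columns and symbols. For the table of any group, $\mathcal A$ is its abelianization.

Let $M$ average a function on $\mathcal X$ over each fibre of $\alpha$. For $z\in\mathbb C$, define
\[
T_z=\big(M+z(I-M)\big)^{\otimes n},\qquad\text{so that}\qquad T_zT_w=T_{zw}.
\]
For $z\in[0,1]$, this is the channel that resamples each symbol within its fibre with probability $1-z$. Norms are $L^2$ norms for the uniform probability measure. For functions on $\mathcal X^n$, put
\[
(f*g)(\bs u)=q^{-n}\sum_{\bs x*\bs b=\bs u}f(\bs x)g(\bs b).
\]
If $f$ and $g$ are the densities of independent inputs with respect to the uniform law, then $f*g$ is the density of $\bs U$.

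\begin{lemma}\label{lem:conv}
There is $r\in(0,\frac12]$, depending only on the square, such that $\|T_z(f*g)\|\le\|f\|\,\|g\|$ for all $n$, all real $f,g$, and all $|z|\le1+r$.
\end{lemma}

For groups, this follows from the standard mixing inequality~\cite{Gowers,BNP}. That abelian maps are the only obstruction to such estimates is the theme of~\cite{BKM}. The proof below uses several copies of $g$, in the spirit of symmetric-extension arguments in quantum information; see~\cite{LW}.

\begin{IEEEproof}
Consider states $(b_1,\dots,b_m,u)\in\mathcal X^{m+1}$. A \emph{move} in register $j$ changes $b_j$ to any $b'$ and changes $u$ to $\pi_{b'}\pi_{b_j}^{-1}u$. Let $G_m$ be the group of permutations of $u$ produced by sequences of moves that begin and end with all registers equal to $e$.

Set two registers to $b$ and $b'$, then reset them in the same order. This shows that $G_2$ contains the commutators of the generators. Setting and resetting an extra register shows that $\pi_b^{-1}G_m\pi_b\subseteq G_{m+1}$. The increasing sequence $G_m$ therefore stabilizes at a normal subgroup containing $G'$. Fix $m$ with $G_m\supseteq G'$.

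Let $K_j$ be the orthogonal projection that averages over the $q$ moves in register $j$. A function fixed by every $K_j$ is invariant under the action of $G'$ on $u$. This holds at any register values, because one can reset the registers, act by $G'$, and restore them, and $G'$ is normal. Such a function is thus fixed by $M$, acting on $u$.

The operator $M$ commutes with every $K_j$, since $G$ permutes the fibres. A product of orthogonal projections preserves the norm of a vector only if each projection fixes it. Hence $\Pi=K_1\cdots K_m$ satisfies
\[
\sigma:=\|\Pi(I-M)\|<1.
\]

Now let $\|g\|=1$ and $Lf=f*g$. Then
\[
LL^*h(\bs u)=\E_{\bs b,\bs b'}\,g(\bs b)g(\bs b')\,h(\pi_{\bs b'}\pi_{\bs b}^{-1}\bs u).
\]
Let $J$ be the isometry $Jh=g^{\otimes m}\otimes h$. Each $K_j$ involves only $u$ and its own register, so
\begin{equation}
(LL^*)^m=J^*\,\Pi^{\otimes n}J.\label{eq:copies}
\end{equation}
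For $S\subseteq[n]$, let $\mathcal H_S$ be the range of the projection that applies $I-M$ on $S$ and $M$ elsewhere. These spaces form an orthogonal decomposition preserved by $L$ and $L^*$. By \eqref{eq:copies}, $L$ has norm at most $\sigma^{|S|/(2m)}$ on $\mathcal H_S$, while $T_z$ acts there as $z^{|S|}$. Choose $r$ with $(1+r)^{2m}\sigma\le1$.
\end{IEEEproof}

We also need Marton's coupling~\cite{Marton}, in a form suited to rare errors.

\begin{lemma}\label{lem:couple}
Let $\nu_i(\cdot|S)$ be distributions on a fixed finite alphabet, depending on a random variable $S$. Suppose that
\[
\E\,D\Big(P_{\bs Z|S}\,\Big\|\prod_i\nu_i(\cdot|S)\Big)\le n\tau,\qquad
\sum_i\E\big[1-\max_z\nu_i(z|S)\big]\le n\mu .
\]
Then there is a coupling with $\tilde{\bs Z}$, of law $\prod_i\nu_i$ given $S$, whose expected Hamming distance from $\bs Z$ is at most $nt$, where $t=\tau+2\sqrt{\mu\tau}$.
\end{lemma}
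\begin{IEEEproof}
Let $z_0$ be a mode of a distribution $\nu$. The total variation distance between $p$ and $\nu$ is at most
\[
\sum_{z\ne z_0}|p-\nu|\le\sum_{z\ne z_0}\Big[(\sqrt p-\sqrt\nu)^2+2\sqrt\nu\,|\sqrt p-\sqrt\nu|\Big]
\le D(p\|\nu)+2\sqrt{(1-\nu(z_0))D(p\|\nu)}.
\]
Couple $P_{Z_i|Z^{i-1},S}$ maximally with $\nu_i$, for $i=1,\dots,n$ in turn. The chain rule and the Cauchy--Schwarz inequality give the claim.
\end{IEEEproof}

By Fano's inequality, sequences at expected distance at most $nt$, with $t\le\frac12$, have entropies within $O(nt\log\frac1t)$ of each other. This remains true under any common conditioning.

\begin{lemma}\label{lem:entropy}
Let $\epsilon$ be small and $\epsilon\le\delta\le1$. Let $\bs X_1,\bs X_2$ be independent, with all probabilities at most $e^{n\delta}q^{-n}$. Then the law $P$ of $\bs U=\bs X_1*\bs X_2$ satisfies
\[
H(T_{1-\epsilon}P)-H(P)=O\big(n\delta\,\epsilon^{1/4}\log\tfrac1\epsilon\big).
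\]
\end{lemma}
\begin{IEEEproof}
Put $m=\lceil\epsilon^{-1/2}\rceil$ and $1-\theta=(1-\epsilon)^m$, so that $\theta=O(\sqrt\epsilon)$.

\emph{Step 1: $P$ is close to a noisy version of itself.} Each $T_zP(\bs u)$ is a polynomial in $z$, so
\[
\psi(z)=\sum_{\bs u:P(\bs u)>0}P(\bs u)\log\frac{|T_zP(\bs u)|}{P(\bs u)}
\]
is subharmonic. We have $\psi(1)=0$, and $\psi(z)=-D(P\|T_zP)$ for $z\in[0,1]$. The input densities $f,g$ have norm at most $e^{n\delta/2}$. For $|z|\le1+r$, Jensen's inequality and Lemma~\ref{lem:conv} therefore give
\[
\psi(z)\le\log\sum_{\bs u}|T_zP(\bs u)|\le\log\|T_z(f*g)\|\le n\delta .
\]
Let $\gamma=\min_{0\le\rho\le1-\theta}D(P\|T_\rho P)$. Consider $\psi(1-\theta+w^2)$ on the half-disc $|w|\le\sqrt r$, $\operatorname{Re}w\ge0$. It is at most $-\gamma$ on the diameter and at most $n\delta$ on the arc. Seen from $w=\sqrt\theta$, the arc has harmonic measure $\omega=\frac4\pi\arctan\sqrt{\theta/r}$. The two-constants theorem~\cite{Ransford} gives $0=\psi(1)\le\omega n\delta-(1-\omega)\gamma$, so
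\begin{equation}
\gamma=O(n\delta\epsilon^{1/4}).\label{eq:gamma}
\end{equation}

\emph{Step 2: removing one piece of the noise.} Identify each fibre of $\alpha$ with $\mathbb Z_k$. Then $T_{1-\epsilon}$ adds i.i.d.\ noise of law $\nu$, which is uniform with probability $\epsilon$ and zero otherwise. For the minimizing $\rho$, write $T_\rho P=T_{1-\epsilon}^mP'$ with $P'=T_{\rho/(1-\theta)}P$. All probabilities of $P$, and hence of $P'$, are at most $e^{n\delta}q^{-n}$.

Under a law $\mathbb Q$, let $\bs U'\sim P'$ and $\bs Z_1,\dots,\bs Z_m\sim\nu^n$ be independent, and put $\bs U=\bs U'+\sum_j\bs Z_j$. Multiply $\mathbb Q$ by $P(\bs U)/T_\rho P(\bs U)$ to obtain a law $\mathbb P$. Then $D(\mathbb P\|\mathbb Q)=\gamma$. We work under $\mathbb P$, where $\bs U\sim P$ and the $\bs Z_j$ are exchangeable given $\bs U$.

Since $\bs Z_1$ and $\bs U-\bs Z_1$ are independent under $\mathbb Q$, their mutual information under $\mathbb P$ is at most $\gamma$. Hence
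\begin{equation}
H(\bs U-\bs Z_1)\le H(\bs U-\bs Z_1|\bs Z_1)+\gamma\le H(P)+\gamma.\label{eq:piece}
\end{equation}
The bound on $P'$ gives $\mathbb Q(\bs u,\bs z_1,\dots,\bs z_m)\le e^{n\delta}q^{-n}\prod_j\nu^n(\bs z_j)$. Divergence from a product law is superadditive, so
\[
m\,\E\,D(\mathbb P_{\bs Z_1|\bs U}\|\nu^n)\le\E\,D(\mathbb P_{\bs Z_1\cdots\bs Z_m|\bs U}\|\nu^{nm})\le\gamma+n\delta .
\]
Apply Lemma~\ref{lem:couple} with $\tau=O(\delta\sqrt\epsilon)$ and $\mu=\epsilon$. It couples $\bs Z_1$ to a sequence $\tilde{\bs Z}\sim\nu^n$ that is independent of $\bs U$, at expected distance $O(n\delta\epsilon^{1/4})$. The law of $\bs U-\tilde{\bs Z}$ is $T_{1-\epsilon}P$. Fano's inequality, \eqref{eq:gamma} and \eqref{eq:piece} finish the proof.
\end{IEEEproof}

\section{Bounds on the Sum Capacity}

Single-letter quantities refer to the law $Q$ induced by independent uniform inputs. Define
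\begin{equation}
R^*(C)=\sup_{p(\hat y|Y,A)}\min\Big\{I(A;Y)+I(U;\hat Y|A),\ \ C-I(Y;\hat Y|U)\Big\},\label{eq:rate}
\end{equation}
where $\hat Y$ takes finitely many values.

\subsection{Decoding the Quotient and Compressing the Rest}

Call the uplink \emph{balanced} if
\begin{equation}
\frac{H(A|Y,A+\mathcal B)}{\log|\mathcal B|}\le\frac{H(A|Y)}{\log a}\label{eq:bal}
\end{equation}
for every nonzero subgroup $\mathcal B$ that is preserved by all endomorphisms of $\mathcal A$.

\begin{theorem}\label{th:ach}
If the uplink is balanced, then $R_1=R_2=R$ is achievable for every $R<R^*(C)$. The uplink is balanced in each of the following cases:
\begin{enumerate}
\item $\mathcal A$ is trivial or is the additive group of a finite field, and the noise is arbitrary;
\item the square is arbitrary, the noise is symmetric, and either $\epsilon$ is small or $\epsilon_2=0$.
\end{enumerate}
\end{theorem}

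The scheme combines known components: the FDF scheme of~\cite{OKJ}, abelian group codes~\cite{CF}, and compress-forward~\cite{SOS}.

\begin{IEEEproof}
Fix $\hat Y$ and put $R_0=\min\{I(A;Y),\,C-I(Y;\hat Y|A)\}$. Since
\begin{equation}
I(Y;\hat Y|A)-I(U;\hat Y|A)=I(Y;\hat Y|U),\label{eq:id}
\end{equation}
the minimum in \eqref{eq:rate} equals $R_0+I(U;\hat Y|A)$. If $R_0<0$, time-share $\hat Y$ with a constant until $I(Y;\hat Y|A)=C$. This makes $R_0=0$ and does not reduce the minimum. We may thus assume $R_0\ge0$. Arbitrarily small rate margins are suppressed below.

\noindent\textbf{Uplink.} Let $\mathsf H$ be an $s\times n$ matrix of independent uniform endomorphisms of $\mathcal A$, with $s\log a$ slightly above $nH(A|Y)$. Choose a subgroup $\mathcal K$ of its kernel of rate $R_0$. If $R_0=0$, simply take $\mathcal K=\{0\}$.

The first part of user $j$'s message selects $\bs c_j\in\mathcal K$, and the user sets $\alpha_j(\bs X_j)=\bs c_j+\bs d_j$. The dithers $\bs d_j$ are independent, uniform and known to all. The second part selects a word of an i.i.d.\ uniform code over $\mathbb Z_k$, which specifies each input within its fibre. Over the ensemble, the inputs are i.i.d.\ uniform and independent of $\mathsf H$.

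The relay looks for the unique sequence in $\mathcal K+\bs d_1+\bs d_2$ that is jointly typical with $\bs Y$. For $\bs v\ne0$, let $\mathcal B$ be the smallest endomorphism-invariant subgroup containing its entries. Then $\mathsf H\bs v$ is uniform on $\mathcal B^s$. At most $\exp\{nH(A|Y,A+\mathcal B)+o(n)\}$ typical competitors lie in $\bs A+\mathcal B^n$. By \eqref{eq:bal} and the union bound, the relay decodes $\bs A$.

\noindent\textbf{Downlink.} The relay quantizes $\bs Y$ to $\hat{\bs Y}$, conditionally on $\bs A$. It broadcasts both indices in the next block, at total rate $R_0+I(Y;\hat Y|A)\le C$. User 1 obtains $\bs c_2$ from $\bs A$. By the covering, Markov and packing lemmas~\cite{EK}, it decodes the second part at rate $I(U;\hat Y|A,X_1)$. This is at least $I(U;\hat Y|A)$, because $U$ is independent of $X_1$. User 2 proceeds likewise.

\noindent\textbf{The two cases.} In case 1, there is no proper nonzero invariant subgroup. In case 2, put $p=\epsilon_2/(1-\epsilon_1)$. Then
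\[
H(A|Y,A+\mathcal B)=\epsilon_1\log|\mathcal B|+(1-\epsilon_1)\Big[\frac{|\mathcal B|-1}{a}\,p\log\frac1p+O(p)\Big],
\]
where the bracket vanishes if $p=0$. Condition \eqref{eq:bal} follows because $(b-1)/\log b$ is strictly increasing.
\end{IEEEproof}

\subsection{A Converse for All Relay Strategies}

\begin{theorem}\label{th:conv}
For small $\epsilon$, every $\epsilon$-noisy uplink and every $C\ge\log q-\epsilon^{0.9}$ satisfy
\[
\tfrac12C_\Sigma\le R^*(C)+\kappa+O(\epsilon^{1.07}).
\]
Here $\kappa=0$ if the uplink depends on its inputs only through $U$, and $\kappa=\epsilon\log q$ otherwise.
\end{theorem}

\begin{remark}
In this range of $C$, Theorems~\ref{th:ach} and~\ref{th:conv} give $C_\Sigma=2R^*(C)+O(\epsilon^{1.07})$ for every Latin square with symmetric noise. They give $C_\Sigma=2R^*(C)+O(\epsilon)$ for every balanced $\epsilon$-noisy uplink.
\end{remark}

\begin{IEEEproof}
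We write $\xi$ for any term that is $O(\epsilon^{1.07})$. The choice $\hat Y=Y$ gives
\begin{equation}
R^*(C)\ge\min\{\log q,C\}-O(\epsilon\log\tfrac1\epsilon).\label{eq:easy}
\end{equation}
Consider a reliable sequence of codes with $R_1+R_2\ge2R^*(C)$, since otherwise there is nothing to prove. Neither rate exceeds $\log q$. So each $\bs X_j$ is uniform on at least $q^ne^{-n\delta}$ words, where $\delta$ is a constant multiple of $\epsilon^{0.9}$.

Put $\bs X=(\bs X_1,\bs X_2)$ and $V=\bs Y_1$. We use only two facts about the relay and the downlink:
\begin{equation}
\bs X-\bs Y-V\ \text{is a Markov chain},\qquad I(V;\bs Y)\le nC+o(n).\label{eq:down}
\end{equation}
The uplink can be simulated from $\bs U$ and the symbols of $\bs X_1$ on an independent random set of density $\epsilon$. Hence $I(\bs X;\bs Y|\bs U)\le n\kappa$, and Fano's inequality gives
\begin{equation}
nR_2\le I(V;\bs X)+o(n)\le I(V;\bs U)+n\kappa+o(n).\label{eq:fano}
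\end{equation}

\emph{Step 1: comparison with uniform inputs.} Let $D(\bs F|\bs G)$ denote the conditional divergence of the code's law from $Q^n$. Then $D(\bs X)\le2n\delta$. The simulation above and Shearer's inequality give
\begin{equation}
D(\bs Y|\bs U)\le\epsilon D(\bs X_1|\bs U)\le2n\epsilon\delta.\label{eq:forward}
\end{equation}
By Pinsker's inequality, the time-averaged law $\bar P$ of the inputs equals $(1+O(\sqrt\delta))Q$ pointwise. The same then holds jointly with the output. Since $-\log Q(F|G)\ge0$,
\begin{equation}
H(\bs F|\bs G)+D(\bs F|\bs G)=n(1+O(\sqrt\delta))H(F|G)=nH(F|G)+n\xi\label{eq:cross}
\end{equation}
for $(F|G)=(A|Y)$, $(Y|U)$ and $(U|Y,A)$. Here we used that these three single-letter entropies are $O(\epsilon\log\frac1\epsilon)$.

\emph{Step 2: given $\bs A$, the codebooks are of little use to the relay.} There is a channel from $(Y,A)$ to a symbol $U^\circ$ such that, under $Q$, the channel from $U$ to $U^\circ$ is $T_{1-\epsilon'}$, with $\epsilon'$ a constant multiple of $\epsilon$.

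To construct it, first map $Y$ into the fibre $\alpha^{-1}(A)$, leaving it unchanged if it already lies there. On each fibre, the resulting transition matrix from $U$ is $B=I+O(\epsilon)$. Follow this by $B^{-1}T_{1-\epsilon'}=(1-\epsilon')B^{-1}+\epsilon'M$. This matrix is stochastic when $\epsilon'/\epsilon$ is a large enough constant.

Apply this channel to the code. By \eqref{eq:forward} and data processing, $D(\bs U^\circ|\bs U)\le2n\epsilon\delta$. Lemma~\ref{lem:couple} couples $\bs U^\circ$ to a sequence of law $T_{1-\epsilon'}P$ at expected distance $O(n\epsilon\sqrt\delta)$. Lemma~\ref{lem:entropy} then gives
\[
H(\bs U^\circ)\le H(\bs U)+O(n\tau),\qquad\tau=\epsilon^{1.15}\log\tfrac1\epsilon .
\]
Both $U$ and $U^\circ$ are uniform under $Q$. Therefore $D(\bs Y,\bs A)\ge D(\bs U^\circ)\ge D(\bs U)-O(n\tau)$. Combine this with \eqref{eq:forward} and the chain rule
\[
D(\bs U)+D(\bs Y|\bs U)=D(\bs Y,\bs A)+D(\bs U|\bs Y,\bs A)
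\]
to obtain
\begin{equation}
D(\bs U|\bs Y,\bs A)=O(n\tau),\qquad D(\bs Y,\bs A)\le D(\bs U)+n\xi.\label{eq:back}
\end{equation}

\emph{Step 3: single-letterization.} We follow the conditional-entropy argument of~\cite{WW}. By \eqref{eq:down}, $V$ is independent of $\bs U$ given $(\bs Y,\bs A)$. Apply Lemma~\ref{lem:couple} with $S=(\bs Y,\bs A,V)$ and $\mu=O(\epsilon)$. It couples $\bs U$ to a sequence $\tilde{\bs U}$ drawn from $Q^n_{U|Y,A}$, at expected distance $O(n\sqrt{\epsilon\tau})$. Their conditional entropies thus differ by $n\xi$.

With $V_i=(V,\bs A,Y^{i-1})$, we have
\[
H(\tilde{\bs U}|V,\bs A)\ge\sum_iH(\tilde U_i|V_i),\qquad H(\bs Y|V,\bs A)=\sum_iH(Y_i|V_i).
\]
Both sums are $O(n\delta)$, by \eqref{eq:fano} and the bound $H(\bs Y|\bs U)=O(n\epsilon\log\frac1\epsilon)$.

Take a uniform time index $i$ and set $\hat Y=(V_i,i)$. This defines a test channel from $(Y,A)$ to $\hat Y$. Replacing the marginal $\bar P$ of $(Y,A)$ by $Q$ multiplies all joint probabilities by $1+O(\sqrt\delta)$. Conditional entropy is nonnegative, concave and homogeneous in the joint measure, so it is monotone. It therefore also changes by a factor $1+O(\sqrt\delta)$. Since $\delta^{3/2}=O(\epsilon^{1.35})$, we get
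\begin{equation}
H(\bs U|V,\bs A)\ge nH(U|\hat Y,A)-n\xi,\qquad H(\bs Y|V,\bs A)\le nH(Y|\hat Y,A)+n\xi.\label{eq:single}
\end{equation}

\emph{Step 4: the two rate bounds.} We have
\begin{equation}
I(V;\bs U)=H(\bs U)-H(\bs A|V)-H(\bs U|V,\bs A).\label{eq:split}
\end{equation}
Here $H(\bs U)=n\log q-D(\bs U)$. By \eqref{eq:cross} and \eqref{eq:back},
\[
H(\bs A|V)\ge H(\bs A|\bs Y)\ge nH(A|Y)-D(\bs U)-n\xi .
\]
Substituting these and \eqref{eq:single} into \eqref{eq:split} gives the first bound,
\[
I(V;\bs U)\le n\big[I(A;Y)+I(U;\hat Y|A)+\xi\big].
\]
Next, $I(V;\bs Y)=I(V;\bs Y,\bs A)=H(\bs Y,\bs A)-H(\bs A|V)-H(\bs Y|V,\bs A)$. By \eqref{eq:forward} and \eqref{eq:cross},
\[
H(\bs Y,\bs A)-H(\bs U)=H(\bs Y|\bs U)-H(\bs U|\bs Y,\bs A)\ge n\big[H(Y|A)-H(U|A)-\xi\big].
\]
Subtracting \eqref{eq:split}, and using \eqref{eq:single} and \eqref{eq:id}, gives the second bound,
\[
I(V;\bs Y)-I(V;\bs U)\ge n\big[I(Y;\hat Y|U)-\xi\big].
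\]
With \eqref{eq:down} and \eqref{eq:fano}, the two bounds yield $R_2\le R^*(C)+\kappa+\xi$. Taking $V=\bs Y_2$ gives the same bound on $R_1$.
\end{IEEEproof}

\subsection{The Gap to the Cut-Set Bound}

Let $P_e$ be the least error probability in guessing $U$ from $(Y,A)$. Then $P_e\le\epsilon$, and $P_e=(1-a/q)\epsilon$ for symmetric noise. When $C\le I(U;Y)$, the cut-set bound on the sum rate is $2C$. The next theorem contains \eqref{eq:intro}.

\begin{theorem}\label{th:gap}
Fix $K\ge1$. For small $\epsilon$, let the uplink be $\epsilon$-noisy and balanced, and let $\log q-K\epsilon\log\frac1\epsilon\le C\le I(U;Y)$. Then
\[
\tfrac12C_\Sigma=C-P_e\log\tfrac1\epsilon+O(\epsilon\log\log\tfrac1\epsilon).
\]
The constants may also depend on $K$. The upper bound does not require balance.
\end{theorem}
\begin{IEEEproof}
For the lower bound, let $\hat Y$ be the best guess of $U$. By Fano's inequality, both $H(U|\hat Y)$ and $H(\hat Y|U)$ are at most $P_e\log\frac1\epsilon+O(\epsilon)$. The first term in \eqref{eq:rate} is at least $I(U;Y)-H(U|\hat Y)$. The second is at least $C-H(\hat Y|U)$.

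For the upper bound, we prove that if $\epsilon\log\frac1\epsilon\le\eta\le\epsilon^{0.9}$ and $C\ge\log q-\eta$, then
\begin{equation}
R^*(C)\le C-P_e\log\tfrac1\eta+O(\epsilon).\label{eq:gap}
\end{equation}
By \eqref{eq:easy}, we need only consider $\hat Y$ with $H(U|\hat Y,A)=O(\eta)$. The best guess $\hat U$ of $U$ from $(\hat Y,A)$ then errs with probability $O(\eta)$. Let $\mathcal F=\{Y\ne U,\ \hat U\ne U\}$.

Consider the guess that outputs $Y$ if $Y\in\alpha^{-1}(A)$, and $\hat U$ otherwise. It errs with probability at least $P_e$. Outside $\mathcal F$, it errs only if $Y\in\alpha^{-1}(A)$, $U\ne Y$ and $\hat U\ne Y$. Given such a value of $(Y,A)$, the variables $U$ and $\hat U$ are independent, and the odds of $U\ne Y$ are $O(\epsilon)$. This event therefore has probability $O(\epsilon)\Pr\{\hat U\ne U\}$. Hence $\Pr\mathcal F\ge P_e-O(\epsilon\eta)$.

If $Y$ and $\hat Y$ were made conditionally independent given $U$, then $\mathcal F$ would have probability $O(\epsilon\eta)$. Apply the variational formula for divergence with the test function $\log\frac1\eta\cdot1_{\mathcal F}$:
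\[
I(Y;\hat Y|U)\ge\Pr\mathcal F\cdot\log\tfrac1\eta-\log(1+O(\epsilon)).
\]
This proves \eqref{eq:gap}. Take $\eta=K\epsilon\log\frac1\epsilon$ and apply Theorems~\ref{th:ach} and~\ref{th:conv}.
\end{IEEEproof}

For erasures, we obtain an exact criterion at every noise level.

\begin{theorem}\label{th:iff}
Let the uplink erase $X_1*X_2$ with any probability $\epsilon\in(0,1)$, and let $C=(1-\epsilon)\log q$. Then $C_\Sigma$ equals the cut-set bound $2C$ if and only if the Latin square is, up to relabelling, the table of an abelian group.
\end{theorem}
\begin{IEEEproof}
If $a=q$, use Theorem~\ref{th:ach} with a constant $\hat Y$.

Suppose that $a<q$ and $C_\Sigma=2C$. Then there are reliable codes with both rates tending to $C$. Fix a small $\epsilon'<\epsilon$ and generate the erasures in two independent stages. The first retains each position with probability $t=(1-\epsilon)/(1-\epsilon')$. The second erases each retained position with probability $\epsilon'$.

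Fix an outcome of the first stage that retains $n'=(t+o(1))n$ positions and has vanishing conditional error probability. The punctured codes use the $\epsilon'$-erasure uplink $n'$ times, at rates tending to $C'=(1-\epsilon')\log q$. They satisfy \eqref{eq:down} with $n'$ and $C'$. The proof of Theorem~\ref{th:conv} and \eqref{eq:gap} now give
\[
C'\le C'-(1-a/q)\,\epsilon'\log\tfrac1{\epsilon'}+O(\epsilon'\log\log\tfrac1{\epsilon'}),
\]
which is false for small $\epsilon'$.
\end{IEEEproof}

\section{Comparison of Coding Strategies}

\subsection{FDF with an Arbitrary Function}

Call $R$ an \emph{FDF rate} if there are codes with $R_1=R_2=R$ and functions $V=\phi(W_1,W_2)$ with two properties. The relay reliably decodes $V$, and each user reliably recovers the other message from $V$ and its own. No structure is imposed on the codes or on $\phi$.

\begin{theorem}\label{th:fdf}
(i) If $a<q$ and the noise is symmetric with $\epsilon>0$ small, then every FDF rate is below $\log q-\epsilon^{0.9}$.

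(ii) Let $*$ be multiplication in $\mathrm{SL}_2(\mathbb F_p)$, for a prime $p\ge5$, and let the uplink erase $U$ with probability $\epsilon\in(0,1)$. Then every FDF rate is at most $\frac67\log q+c/\epsilon$, where $c$ is an absolute constant.
\end{theorem}

\begin{IEEEproof}
(i) Each user has at most $e^{nR}$ candidates for $V$. The relay can therefore convey $V$ by a random hash over a downlink of capacity $C=R+\epsilon$. If $R\ge\log q-\epsilon^{0.9}$, then Theorem~\ref{th:conv} and \eqref{eq:gap} give $0.9P_e\log\frac1\epsilon=O(\epsilon)$. This is false for small $\epsilon$.

(ii) All constants in this part are absolute. Here $a=1$, and every nontrivial irreducible representation has dimension at least $d=(p-1)/2$, so $\log d=\frac13\log q-O(1)$. We use the mixing inequality~\cite{Gowers,BNP}: the component of $f*g$ on representations of dimension at least $N$ has norm at most $N^{-1/2}\|f\|\,\|g\|$.

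Put $\Delta=\log q-R$ and $s=n(2\Delta+1)/\log d$. Let $F$ be the density of $\bs U$, and let $F_S$ be the density of its marginal on $S$. The component $F'$ of $F$ in $\bigoplus_{|S|>s}\mathcal H_S$ has norm at most $d^{-s/2}e^{n\Delta+o(n)}=o(1)$. By inclusion--exclusion,
\[
F\le|F'|+2^n\sum_{|S|\le s}F_S .
\]
The event $|F'(\bs U)|>F(\bs U)/2$ has probability at most $2\|F'\|=o(1)$. On this event put $S=[n]$. Otherwise choose $S=S(\bs U)$ with $|S|\le s$ and $F(\bs U)\le2\cdot4^nF_S(\bs U)$. Then
\[
H(\bs U)\ge n\log q-\E\log F_S(\bs U)-O(n),\qquad
H(\bs U_S|S)\le\E\big[|S|\log q-\log F_S(\bs U)\big],
\]
where the second bound is Gibbs' inequality. Since $H(S)\le n\log2$,
\[
H(\bs U|\bs U_S,S)\ge\E(n-|S|)\log q-O(n).
\]
The relay sees on average a fraction $1-\epsilon$ of the positions outside $S$. Hence
\[
H(\bs U|\bs Y)\ge\epsilon(n-s)\log q-O(n).
\]
On the other hand, Fano's inequality gives $H(V|\bs Y)=o(n)$ and $nR\le I(V;\bs U)+o(n)$. By Shearer's inequality,
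\[
H(\bs U|\bs Y)\le\epsilon H(\bs U|V)+o(n)\le\epsilon n\Delta+o(n).
\]
Finally, $(s/n)\log q=6\Delta+O(1)$. The last two displays thus give $7\Delta\ge\log q-O(1/\epsilon)$.
\end{IEEEproof}

In case (ii), take $C=(1-\epsilon)\log q$. Theorem~\ref{th:ach} with $\hat Y=Y$ achieves $C-\log2$ per user. So for every fixed $\epsilon<1/7$, FDF loses a fixed fraction of the capacity as $p\to\infty$, whatever function the relay decodes.

\subsection{An Example of Order Five}

Consider the two Latin squares
\[
L_1=\begin{pmatrix}0&1&2&3&4\\1&2&3&4&0\\2&3&4&0&1\\3&4&0&1&2\\4&0&1&2&3\end{pmatrix},\qquad
L_2=\begin{pmatrix}0&1&2&3&4\\1&0&3&4&2\\2&3&4&0&1\\3&4&1&2&0\\4&2&0&1&3\end{pmatrix}.
\]
The first is the table of $\mathbb Z_5$. The second contains a $2\times2$ Latin subsquare, which the first does not. Since $a$ divides $5$, the second has $a=1$.

Let each of the three links replace its symbol by a uniform one with probability $\epsilon$. Write a sum rate as $2\log5-(\beta+o(1))\,\epsilon\log\frac1\epsilon$. Direct calculation and Theorem~\ref{th:gap} give the following values of $\beta$.
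\begin{center}
\begin{tabular}{l|cc}
 & $L_1$ & $L_2$\\\hline
Cut-set bound & $8/5$ & $8/5$\\
Symbol-by-symbol repetition & $16/5$ & $16/5$\\
Sum capacity & $8/5$ & $16/5$
\end{tabular}
\end{center}
The two channels have the same cut-set bound, yet to leading order the noise costs twice as much on $L_2$. On $L_1$, FDF with linear codes is optimal. On $L_2$, repetition is optimal to this order, and for small $\epsilon$ it beats every FDF rate by Theorem~\ref{th:fdf}. Decoding both messages at the relay gives a sum rate of at most $\log5$ on either channel.

\section{Conclusion}

For balanced Latin-square uplinks at low noise, with downlink capacity near $\log q$, the question of what the relay should decode has a definite answer up to the stated error terms. It should decode the largest abelian quotient and compress the rest. For erasures with a matching downlink, abelian structure is necessary and sufficient for attaining the cut-set bound at every noise level.

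The capacity formula is asymptotic, and its exponents have not been optimized. We have not determined the capacity when $C$ stays a fixed distance below $\log q$. Nor have we matched the converse on unbalanced uplinks, such as $\mathbb Z_4$ with errors that mostly add $2$. It also remains open whether the best FDF rate stays bounded away from $\log q$ as $\epsilon\to0$ when $a<q$.

\end{document}
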